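# The Price of Hypothesis Margin in LVQ

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of Learning Vector Quantization (LVQ) rests on the hypothesis margin, a lower bound on the distance from an instance to the decision boundary (the sample margin). We ask for the converse. If $k$ prototypes classify data in the unit ball with sample margin $\theta$, how large a hypothesis margin can be reached with $k^a$ prototypes? We show that there is a threshold when $a$ is of order $1/\theta^2$. Below it, the worst case answer is $\exp(-k^{\Theta(1/a)})$. Above it, the answer is $\Theta(\theta^2)$, regardless of $k$ and of the dimension. Thus polynomially many prototypes always turn a large sample margin into a large hypothesis margin, and the degree of the polynomial is determined up to a constant factor.

## 1 Introduction

Kohonen's Learning Vector Quantization (LVQ) [1] represents a classifier by a small set of labeled prototypes. Crammer, Gilad-Bachrach, Navot and Tishby [2] distinguished two margins for such a classifier. The *sample margin* is the distance an instance must move to change its label. The *hypothesis margin* is the distance the prototypes must move to the same effect. They proved that the second never exceeds the first, and based both their generalization bound and their derivation of LVQ on the second. The hypothesis margin later became a certificate of adversarial robustness [3].

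For a given set of prototypes the inequality can be loose. Voráček and Hein [4] report a model whose average hypothesis margin certificate is 0.39 and whose average robustness radius is 1.99. But the learner is free to move the prototypes and to add new ones. We therefore ask whether a gap between the margins reflects only a poor choice of prototypes, or whether the data can force it.

A net of the data, as used in nearest neighbor condensing [5], closes the gap up to a constant factor, but its size can be exponential in the dimension. Gottlieb et al. [6] compare two geometric margins of one fixed polyhedron. For Boolean functions, the number of prototypes and their bit precision are studied in [7, 8, 9]. In particular, decision lists are represented there using geometrically decreasing scales. We show that, on the Euclidean ball, a huge range of scales is unavoidable up to a certain polynomial size and unnecessary beyond it. We know of no earlier converse to the inequality of [2] with polynomially many prototypes.

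**Summary of the Results** Section 2 states the question, and section 3 relates the hypothesis margin to affine scores. The answer is given in section 4. It combines two constructions and two hard examples, which are presented in section 5. All proofs are in the appendices.

## 2 Problem Setting

Instances lie in the unit ball $B\subset\mathbb R^n$. Let $\mu=\{\mu_j\}$ be distinct prototypes with labels $y_j$ and closed Voronoi cells $V_j$. The two margins of a labeled instance are

$$\mathrm{sm}_\mu(x,y)=\min_{y_j\ne y}\mathrm{dist}(x,V_j),\qquad \mathrm{hm}_\mu(x,y)=\tfrac12\Big(\min_{y_j\ne y}\|x-\mu_j\|-\min_{y_j=y}\|x-\mu_j\|\Big).$$

Let $S_\theta(\mu)$ be the set of all $(x,y)$ with $x\in B$ and $\mathrm{sm}_\mu(x,y)\ge\theta$. We study

$$\Gamma(k,K,\theta)=\inf_{n,\ |\mu|\le k}\ \ \sup_{|\nu|\le K}\ \ \inf_{(x,y)\in S_\theta(\mu)}\mathrm{hm}_\nu(x,y).$$

This is the hypothesis margin that $K$ prototypes can guarantee on any data for which $k$ prototypes have sample margin $\theta$.

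The new prototypes $\nu$ may use spare coordinates, in which the data are padded with zeros. Our constructions use one spare coordinate and allow any number of classes. Our hard examples have two classes and allow any number of spare coordinates. Since $\mathrm{hm}_\nu$ is 1-Lipschitz in $x$, they can be replaced by finite samples with an arbitrarily small loss.

Throughout, $k\ge2$ and $0<\theta\le1$. The letters $c,C$ denote positive absolute constants.

## 3 Margins, Scores and Queries

A *score* is an affine function that maps $B$ into $[-1,1]$. A family of labeled scores $\{f_p\}$ has *score margin* $\gamma$ on a set $S$ if, for all $(x,y)\in S$, every score whose label is not $y$ satisfies $f_p(x)\le\max_r f_r(x)-\gamma$. The correspondence between prototypes and affine functions is standard (see [7]). We need a quantitative form.

**Lemma 1** *Let $0<\gamma\le1$.*

1. *If $K$ scores have score margin $\gamma$ on $S$, then some $K$ prototypes in $\mathbb R^{n+1}$ have hypothesis margin at least $\gamma/5$ on $S$.*
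2. *If $K$ prototypes have hypothesis margin at least $\gamma$ on $S$, then some family of at most $K$ scores has score margin $\gamma^2/4$ on $S$.*

A *query* with tolerance $\tau\in(0,1]$ is a finite family of scores. A *legal answer* at $x$ is any member whose value is within $\tau$ of the largest. A *query tree* has a query at each internal node, with one child for each member. Its *slack* is the minimum of $\prod(\tau/4)$ over paths from the root to a leaf. The next lemma quantifies a flattening device used by Akopyan and Karasev [10].

**Lemma 2** *Suppose that a query tree has $K$ labeled leaves and slack $\gamma$, and that for every $(x,y)\in S$ every sequence of legal answers leads to the label $y$. Then some $K$ scores have score margin $\gamma$ on $S$.*

## 4 A Converse to the Margin Inequality

**Theorem 1** *There are absolute constants $c,C$ with the following property. Suppose that:*

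- *the sample margin satisfies $0<\theta\le c$;*
- *the number $k$ of prototypes is sufficiently large in terms of $\theta$;*
- *we may use $k^a$ new prototypes, where $a\ge1$.*

*Then*

$$\exp(-k^{5/a})\ \le\ \Gamma(k,k^a,\theta)\ \le\ \exp(-k^{c/a})\qquad\text{if } a\le c/\theta^2,\tag{1}$$

$$\theta^2/300\ \le\ \Gamma(k,k^a,\theta)\ \le\ 16\,\theta^2\qquad\text{if } a\ge C/\theta^2.\tag{2}$$

The theorem has three consequences. First, the data can force a gap between the margins. For a small fixed $\theta$, even $k^{100}$ prototypes may have only a stretched exponentially small hypothesis margin. No loss function or training procedure can repair this.

Second, the hypothesis margin is nevertheless a complete certificate, up to squaring the radius and a polynomial increase in size. A single enlarged model certifies every instance that the original model classifies with sample margin $\theta$.

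Third, the passage between the regimes is abrupt. Extrapolating (1) would suggest that $a$ must grow with $k$ before the margin becomes useful. Instead, the dependence on $k$ disappears at a constant value of $a$.

## 5 Recovering Hypothesis Margin Through Additional Prototypes

### 5.1 Above the Threshold

Here we use only the convexity of the cells. Let $V_1,\dots,V_k$ be any labeled closed convex sets that cover $\mathbb R^n$, and define $S_\theta$ as before. This includes, for example, oblique decision trees with $k$ leaves.

The main lemma attaches to each point $o$ a cell and a small set of steps. Every point far from that cell can be approached from $o$ by one of the steps.

**Lemma 3** *Let $\lambda=C\theta^{-2}\log k$. For every $o\in\mathbb R^n$ there are a cell $V(o)$ and a countable set $U(o)$ of vectors, each of length at least $\theta/6$, such that:*

1. $\sum_{v\in U(o)}e^{-\lambda\|v\|^2}\le 1/2$.
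2. *If $\mathrm{dist}(x,V(o))\ge\theta$, then $\|x-o-v\|^2\le\|x-o\|^2-\|v\|^2$ for some $v\in U(o)$.*

We take $V(o)$ to be the most likely cell under Gaussian noise around $o$. The steps come from Talagrand's majorizing measure theorem, by the argument of his convex hull theorem [11]. Majorizing measures were used in [12] to sparsify polytopes in Gaussian measure, whereas we need a guarantee at every point.

> **Algorithm 1** Prototypes from paths.
>
> 1. A *path* is a sequence $(v_1,\dots,v_m)$, $m\ge0$, with $v_i\in U(v_1+\dots+v_{i-1})$. Its endpoint is $o=\sum v_i$ and its energy is $\mathcal E=\sum\|v_i\|^2$.
> 2. For each path with $\mathcal E\le4$, output the prototype $(o,\sqrt{\mathcal E/2})\in\mathbb R^{n+1}$ with the label of $V(o)$.

A prototype with the wrong label is always beaten by a clear amount, because its path can be profitably extended. This is an energy argument of the kind used for weak regularity [13].

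**Theorem 2** *Algorithm 1 outputs at most $k^{C/\theta^2}$ prototypes, and their hypothesis margin on $S_\theta$ is at least $\theta^2/300$.*

### 5.2 Below the Threshold

With fewer prototypes we search through the distance scales of $\mu$. Each round of the search multiplies the number of prototypes by at most $k^3$ and divides the number of candidates by $k^{1/q}$.

**Theorem 3** *For every integer $1\le q\le\log_2k$,*

$$\Gamma(k,k^{3q-2},\theta)\ge(\theta/k)^{Cqk^{1/q}}.$$

### 5.3 Two Hard Examples

The first example consists of parallel stripes with alternating labels.

**Theorem 4** *If $\theta\le1/16$ and $k\ge1/\theta$, then $\Gamma(k,K,\theta)\le16\theta^2$ for every $K$. The example works in every dimension $n$ with $2^{n-1}>K$.*

The second is the decision list that outputs the sign of the first large coordinate. Beigel [14] showed that a decision list forces the weights of a perceptron to grow from block to block. For prototypes, theorem 2 shows that such growth can be avoided. We prove that each time it is avoided, the nearest prototype must be correlated with a fresh Gaussian vector, and that $k^a$ prototypes can afford this only $O(a)$ times.

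**Theorem 5** *If $1\le a\le c/\theta^2$ and $k$ is sufficiently large in terms of $\theta$, then $\Gamma(k,k^a,\theta)\le\exp(-k^{c/a})$.*

## 6 Conclusions and Further Research

Converting sample margin $\theta$ into a hypothesis margin independent of $k$ takes $k^{\Theta(1/\theta^2)}$ prototypes in the worst case. Additional prototypes therefore have a use even when they are not needed to describe the boundary: they make the classifier stable under perturbations of its own parameters.

Several questions remain. We have located the threshold only up to a constant factor, and do not know whether it is a single jump. Our results concern the existence of prototypes, and do not show that LVQ training finds them. We also do not know whether the spare coordinate can always be avoided.

## References

[1] T. Kohonen. *Self-Organizing Maps*. Springer, 1995.

[2] K. Crammer, R. Gilad-Bachrach, A. Navot, and N. Tishby. Margin analysis of the LVQ algorithm. *NIPS*, 2002.

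[3] S. Saralajew, L. Holdijk, and T. Villmann. Fast adversarial robustness certification of nearest prototype classifiers for arbitrary seminorms. *NeurIPS*, 2020.

[4] V. Voráček and M. Hein. Provably adversarially robust nearest prototype classifiers. *ICML*, 2022.

[5] L.-A. Gottlieb, A. Kontorovich, and P. Nisnevitch. Near-optimal sample compression for nearest neighbors. *NIPS*, 2014.

[6] L.-A. Gottlieb, E. Kaufman, A. Kontorovich, and G. Nivasch. Learning convex polyhedra with margin. arXiv:1805.09719.

[7] M. DiCicco, V. Podolskii, and D. Reichman. Nearest neighbor complexity and Boolean circuits. arXiv:2402.06740.

[8] K. M. Kilic, J. Sima, and J. Bruck. Nearest neighbor representations of neurons. arXiv:2402.08748.

[9] K. M. Kilic, J. Sima, and J. Bruck. Nearest neighbor representations of neural circuits. arXiv:2402.08751.

[10] A. Akopyan and R. Karasev. Kadets type theorems for partitions of a convex body. arXiv:1106.5635.

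[11] M. Talagrand. *The Generic Chaining*. Springer, 2005.

[12] A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

[13] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[14] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

[15] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[16] V. Kadets. Coverings by convex bodies and inscribed balls. *Proceedings of the AMS*, 133, 2005.

[17] P. Indyk and T. Wagner. Near-optimal (Euclidean) metric compression. *SODA*, 2017.

## A Lemmas on Scores and Gaussian Vectors

**Proof of lemma 1:** For the first part write $f_p(x)=w_p\cdot x+b_p$, so that $\|w_p\|+|b_p|\le1$. Put $\nu_p=(w_p,\sqrt{2-2b_p-\|w_p\|^2})$. For $x\in B$,

$$\|x-\nu_p\|^2=\|x\|^2+2-2f_p(x)\le5 .$$

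A gap of $\gamma$ in scores thus gives a gap of at least $\gamma/\sqrt5\ge2\gamma/5$ in distances.

For the second part let $D=\min_p\|\nu_p\|$. Discard the prototypes of norm greater than $D+2$, which are never nearest on $B$. For the others,

$$f_p(x)=\frac{\|x\|^2+D^2-\|x-\nu_p\|^2}{6D+8}$$

is a score. The distance $d$ from $x$ to its nearest prototype is at least $D-1$. Hence a score with the wrong label is below the maximum by at least $4\gamma(d+\gamma)/(6d+14)\ge\gamma^2/4$. □

**Proof of lemma 2:** By induction, we assign scores to the leaves so that any leaf within $\gamma$ of the maximum at $x$ is reached by legal answers. A tree with a single node gets the score 0.

Otherwise let $\{f_p\}$ be the root query, $\tau$ its tolerance, and $\gamma'\le1$ the least slack of a subtree, so that $\gamma=\tau\gamma'/4$. A leaf with score $f_{p,l}$ in subtree $p$ gets the score $\frac34f_p+\frac\tau4f_{p,l}$. Suppose this is within $\gamma$ of the maximum. Comparing inside the subtree shows that $f_{p,l}$ is within $\gamma'$ of the maximum there. Comparing with any other subtree $r$ gives $\frac34(f_r-f_p)\le\frac\tau2+\frac\tau4$, so $p$ is legal. □

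We will use three published facts about a standard Gaussian vector $g$.

- **Concentration** [15]. If $\psi$ is $\ell$-Lipschitz, then $\mathbb E e^{s(\psi(g)-\mathbb E\psi(g))}\le e^{s^2\ell^2/2}$ for all real $s$. Hence a deviation of at least $r$ in a given direction has probability at most $e^{-r^2/(2\ell^2)}$.
- **Sudakov's inequality** [15]. If $t_1,\dots,t_h$ have mutual distances at least $\kappa$, then $\mathbb E\max_i t_i\cdot g\ge c_0\kappa\sqrt{\log h}$, where $c_0\in(0,1]$ is absolute.
- **Majorizing measures** [11]. There is an absolute $L\ge1$ such that every bounded nonempty $T\subset\mathbb R^n$ has subsets $T_j$, with $|T_j|\le2^{2^j}$, satisfying
$$\sup_{t\in T}\sum_{j\ge0}2^{j/2}\,\mathrm{dist}(t,T_j)\le L\,\mathbb E\sup_{t\in T}t\cdot g .$$

## B Analysis of the Constructions

### B.1 Many prototypes

**Proof of lemma 3:** Translate so that $o=0$, and let $\sigma=\theta/\sqrt{8\log k}$. Choose a cell $V=V(o)$ with $\Pr[\sigma g\in V]\ge1/k$, and let $h(u)=\sup_{z\in V}u\cdot z$. For a unit vector $u$ we have $\Pr[\sigma u\cdot g\le h(u)]\ge1/k$, so

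$$h(u)\ge-\sigma\sqrt{2\log k}=-\theta/2 .$$

For each $x$ with $\mathrm{dist}(x,V)\ge\theta$, separation gives a unit vector $u_x$ with $u_x\cdot x\ge h(u_x)+\theta$. Put $t_x=u_x/(h(u_x)+\theta)$. Then

$$\|t_x\|\le2/\theta,\qquad t_x\cdot x\ge1,\qquad t_x\cdot z\le1\quad\text{for all }z\in V.$$

Let $T$ be the set of these vectors. If it is empty, take $U(o)=\emptyset$. Otherwise the function $\sup_{t\in T}t\cdot g$ is $(2/\theta)$-Lipschitz, and is at most $1/\sigma$ with probability at least $1/k$. By concentration,

$$\mathbb E\sup_{t\in T}t\cdot g\le\frac1\sigma+\frac2\theta\sqrt{2\log k}=\frac2\sigma .$$

Put $W=2L/\sigma$, and take the sets $T_j$ of the majorizing measure theorem. Let $j_0\ge1$ be the least integer with $2^{j_0/2}\ge W\theta$. For $j\ge j_0$, let $U_j$ consist of the nonzero elements of $T_{j_0}$ (if $j=j_0$) or of the difference set $T_j-T_{j-1}$ (if $j>j_0$), rescaled to length

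$$r_j=2^{j/2}/(6W)\ge\theta/6 .$$

Let $U(o)=\bigcup_jU_j$ and $\lambda=108W^2$, which has the stated form. Since $|U_j|\le4^{2^j}$ and $\lambda r_j^2=3\cdot2^j$, the sum in the first claim is at most $\sum_j5^{-2^j}\le1/2$.

For the second claim let $\pi_j\in T_j$ be nearest to $t_x$. Put $s_{j_0}=\pi_{j_0}$, and $s_j=\pi_j-\pi_{j-1}$ for $j>j_0$. Then $t_x=\sum_{j\ge j_0}s_j$, and

$$\sum_{j\ge j_0}2^{j/2}\|s_j\|\le\sqrt2\,W\theta\cdot\frac2\theta+(1+\sqrt2)W<6W .$$

Therefore $\sum r_j\|s_j\|<1\le\sum s_j\cdot x$, and some $j$ has $s_j\cdot x>r_j\|s_j\|$. The vector $v=r_js_j/\|s_j\|\in U_j$ satisfies $v\cdot x\ge\|v\|^2$, which is the required inequality. □

**Proof of theorem 2:** By the first claim of lemma 3, the sum of $e^{-\lambda\mathcal E}$ over paths with $m$ steps is at most $2^{-m}$. Hence at most $2e^{4\lambda}\le k^{C/\theta^2}$ paths have energy at most 4.

Let $(x,y)\in S_\theta$, and let $d$ be the distance from $x$ to its nearest prototype. The empty path gives $d\le1$. Consider a prototype $\nu=(o,\sqrt{\mathcal E/2})$ whose label is not $y$. We claim that

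$$\|x-\nu\|^2\ge d^2+\theta^2/72 .$$

This is clear if $\|x-\nu\|^2>2$, so assume otherwise. Since $\mathrm{dist}(x,V(o))\ge\theta$, we may extend the path by the step $v$ of lemma 3, and

$$\|x-o-v\|^2+\tfrac12(\mathcal E+\|v\|^2)\le\|x-\nu\|^2-\tfrac12\|v\|^2\le2 .$$

The extended path thus has energy at most 4 and defines a prototype. The left side is its squared distance from $x$, so it is at least $d^2$. As $\|v\|\ge\theta/6$, the claim follows.

Consequently the nearest prototype has label $y$, and the hypothesis margin is at least $\frac12(\sqrt{1+\theta^2/72}-1)\ge\theta^2/300$. □

### B.2 Few prototypes

We first reduce classification to an approximate maximization. Discard the prototypes whose cells miss $2B$, which changes nothing inside $2B$. For the remaining ones put $d_{ij}=\|\mu_i-\mu_j\|$ and

$$\ell_i(x)=\mu_i\cdot x-\tfrac12\|\mu_i\|^2,\qquad \phi_i(x)=\ell_i(x)+\frac\theta k\sum_ld_{il}.$$

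Each $\ell_i-\ell_j$ is nonpositive somewhere in $2B$, and so is at most $3d_{ij}$ on $B$. Hence $|\phi_i-\phi_j|\le4d_{ij}$ on $B$.

Let $u_{ij}$ be $4k$ times the least possible length of the longest hop in a chain of prototypes from $i$ to $j$. This is an ultrametric, that is, $u_{ij}\le\max(u_{il},u_{lj})$. On $B$ it satisfies

$$|\phi_i-\phi_j|\le u_{ij}\le4k\,d_{ij}.$$

At a given $x\in B$, call $i\in J$ *$\delta$-good in $J$* if $\phi_j-\phi_i\le\delta u_{ij}$ for all $j\in J$. Put $\delta_0=\theta/(4k^2)$. The shift in the next proof is in the spirit of the plank arguments of Bang and Kadets [16].

**Lemma 4** *If $(x,y)\in S_\theta(\mu)$ and $i$ is $\delta_0$-good in the set of all indices, then $y_i=y$.*

**Proof:** Let $e_{il}=(\mu_i-\mu_l)/d_{il}$ and $z=x+\frac\theta k\sum_{l\ne i}e_{il}$, so that $\|z-x\|<\theta$. We have $e_{il}\cdot(\mu_j-\mu_i)\le d_{jl}-d_{il}$. Summing over $l\ne i$ gives

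$$\ell_j(z)-\ell_i(z)\le\phi_j(x)-\phi_i(x)-\tfrac\theta kd_{ij}\le0 .$$

Hence $z\in V_i$. □

A single query finds a good index once the large gaps between scales are shortened. Shortening such gaps is a familiar step in metric compression [17].

**Lemma 5** *Let $|J|=m$ and $0<\delta\le1$. There is a query indexed by $J$, with tolerance $(\delta/(2m))^m$, whose legal answers are $\delta$-good in $J$.*

**Proof:** Take a minimum spanning tree of $(J,u)$. The longest edge on its path from $i$ to $j$ has length $u_{ij}$. Let $s_1>s_2>\cdots$ be the distinct edge lengths, and let $\epsilon=\delta/(2m)$. Define $\tilde s_1=1/m$ and $\tilde s_{r+1}/\tilde s_r=\max(s_{r+1}/s_r,\epsilon)$.

Let $\tilde\phi$ vanish at one vertex, and let its increment along an edge of length $s_r$ be $\tilde s_r/s_r$ times that of $\phi$. Each $\tilde\phi_i$ is a score. For $r'\ge r$, the ratios $s_{r'}/s_r$ and $\tilde s_{r'}/\tilde s_r$ are either equal or both at most $\epsilon$. So if $u_{ij}=s_r$, summing along the path gives

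$$\left|\frac{\phi_j-\phi_i}{s_r}-\frac{\tilde\phi_j-\tilde\phi_i}{\tilde s_r}\right|\le m\epsilon=\frac\delta2 .$$

Also $\tilde s_r\ge\epsilon^{m-2}/m$, so $\epsilon^m\le\delta\tilde s_r/2$. The query $\{\tilde\phi_i\}$ is therefore as required. □

**Lemma 6** *Let $|J|=m>b\ge2$, with $b$ an integer, and let $0<\delta\le1/5$. There is a query tree with at most $m^3$ leaves and slack at least $(\delta/(4b))^{4b}$, whose leaves carry nonempty sets $J'\subset J$ of size at most $2m/b$. At any leaf reached by legal answers, every index that is $\delta$-good in $J'$ is $8\delta$-good in $J$.*

**Proof:** Call a ball of $(J,u)$ *heavy* if it has more than $m/b$ points. Balls are nested or disjoint, so there are fewer than $b$ minimal heavy balls. Choose a *landmark* in each. The tree has three stages.

1. Use lemma 5 to find a landmark $o$ that is $\delta$-good among the landmarks.
2. List $J\setminus\{o\}$ by decreasing distance from $o$. Cut the list into at most $b$ shells, closing a shell as soon as it has more than $m/b$ points and the next distance is smaller. For each shell in turn, query the scores $(\phi_j-\phi_o)/u_{jo}$ of its points together with the constant $5\delta$, with tolerance $\delta$. Continue while the answer is the constant. Every point $i$ of a shell passed in this way has $\phi_i-\phi_o\le6\delta u_{io}$, so if all shells are passed we finish with $J'=\{o\}$. Otherwise we obtain $j$ with $\phi_j-\phi_o\ge4\delta u_{jo}$.
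3. Let $\rho$ be the least distance from $o$ in the shell of $j$. Let $Q$ be the closed ball of radius $\rho$ around $o$, and let $A$ be the part of that shell outside $Q$. By construction $|A|\le m/b$. Query $\{(\phi_i-\phi_o)/\rho\}_{i\in Q}$ with tolerance $\delta^2$. Let $j'$ be the answer, and let $Q'\subset Q$ be the closed ball of radius $\delta\rho$ around it.

The bounds on leaves and slack follow by multiplying over the stages. Set $J'=A\cup Q'$ if $Q'$ is not heavy, and $J'=A$ if it is. Let $i'$ be $\delta$-good in $J'$. We first show that it is $2\delta$-good in $A\cup Q$.

Suppose $Q'$ is not heavy, and let $i\in Q\setminus Q'$. Then $\phi_i-\phi_{j'}\le\delta^2\rho\le\delta u_{ij'}$ and $\phi_{j'}-\phi_{i'}\le\delta u_{i'j'}$. Whether $i'$ lies in $A$ or in $Q'$, the ultrametric inequality gives $u_{ij'},u_{i'j'}\le u_{ii'}$, as needed.

Suppose $Q'$ is heavy. It then contains a landmark $l$, and every $i\in Q$ satisfies

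$$\phi_i\le\phi_{j'}+\delta^2\rho\le\phi_l+2\delta\rho\le\phi_o+3\delta\rho\le\phi_j-\delta u_{jo}.$$

In particular $j\in A$. (A leaf with empty $J'$ is thus never reached, and may be given any singleton.) Now $\phi_j\le\phi_{i'}+\delta(u_{jo}+u_{i'o})$, so $\phi_i-\phi_{i'}\le\delta u_{i'o}=\delta u_{ii'}$.

Finally, any $i\notin A\cup Q$ lies in a passed shell, and $u_{i'o}<u_{io}=u_{ii'}$. Since $o\in Q$,

$$\phi_i-\phi_{i'}\le6\delta u_{io}+2\delta u_{i'o}\le8\delta u_{ii'}.\qquad\square$$

**Proof of theorem 3:** Let $b=\lceil2k^{1/q}\rceil$. Apply lemma 6 repeatedly, with $\delta=8^{-r}\delta_0$ in round $r$, until at most $b$ indices remain. This takes at most $q-1$ rounds. Then apply lemma 5 with $\delta=8^{-q}\delta_0$. The final answer is $\delta_0$-good among all indices, so its label is correct by lemma 4.

The tree has at most $k^{3q-2}$ leaves. Every $\delta$ used is at least $\theta/(4k^5)$, and $b\le2k$, so the slack is at least $(\theta/(32k^6))^{4bq}$. Lemmas 2 and 1 complete the proof. □

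## C Analysis of the Hard Examples

**Proof of theorem 4:** Let $N=\lfloor1/(4\theta)\rfloor$ and $t_i=2\theta i$. Place prototypes with alternating labels at $t_ie_1$, for $0\le i\le N$. Given $K<2^{n-1}$ new prototypes, a comparison of volumes in $e_1^\perp\subset\mathbb R^n$ gives $\xi\in e_1^\perp$, with $\|\xi\|\le1/2$, at distance at least $1/4$ from all their projections on that subspace. The instances $t_ie_1+\xi$ lie in $B$ and have sample margin $\theta$. Suppose that they have hypothesis margin at least $\gamma>0$.

Each function $t\mapsto\|te_1+\xi-\nu_p\|$ is 1-Lipschitz and has second derivative at most 4. Hence $G_p(t)=2t^2-\|te_1+\xi-\nu_p\|$ is convex, and $G=\max_pG_p$ has slopes in $[-1,3]$ on $[0,1/2]$. If $p$ attains the maximum at $t_i$, then $G\ge G_p+2\gamma$ at $t_{i\pm1}$. Therefore

$$G(t_{i+1})-2G(t_i)+G(t_{i-1})\ge4\gamma\qquad(0<i<N).$$

The left sides telescope to at most $8\theta$. Since $N-1\ge1/(8\theta)$, we get $\gamma\le16\theta^2$. □

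**Proof of theorem 5:** We may assume $\theta\le1/32$. Set

$$A=5/c_0,\qquad q=\lceil128A^2(a+1)\rceil,\qquad \eta=\frac1{2q},\qquad \delta=\frac\eta8,\qquad \kappa=\frac1{8\theta},$$

$$h=\lceil k^{1/4}\rceil,\qquad T=\lfloor(k/2)^{1/(2q)}\rfloor,\qquad n=T^{2q},\qquad \sigma_0=\frac{A}{\kappa\sqrt{\log h}},\qquad M_t=k(1-\delta)^t .$$

Note that $q$ is bounded in terms of $\theta$. For large $k$ we have $\sigma_0\le1$ and $q(Th+1)\le T^q/16$.

*The example.* Call $z\in\mathbb R^n$ *decided at $i$ with label $s\in\{\pm1\}$* if $sz_i\ge6\theta$ and $|z_j|\le2\theta$ for all $j<i$. Add a coordinate $e_0$, let $\epsilon=\theta/6$, and take the $2n\le k$ prototypes

$$\mu_{i,s}=\epsilon^i(se_i-8\theta e_0)\quad\text{with label }s .$$

Let $z$ be decided at $i$ with label $s$, with $\|z\|\le1/2$, and let $x$ be within distance $\theta$ of the instance $z+e_0/2$. Then $8\theta x_0\in[3.5\theta,4.5\theta]$. The quantity $2\mu\cdot x-\|\mu\|^2$ is negative for $\mu_{i,-s}$ and for the prototypes of index less than $i$. It is at least $4\epsilon^{i+1}$ for $\mu_{i,s}$, and at most $3\epsilon^{i+1}$ for the prototypes of index greater than $i$. So the instance has sample margin at least $\theta$.

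Suppose, for a contradiction, that $K\le k^a$ scores $f_p$ have score margin greater than $M_T$ on these instances. Regard them as affine functions of $z$ on all of $\mathbb R^n$, and let $F=\max_pf_p$. Their gradients have norm at most 1.

*A random process.* Write $g_E$ for a standard Gaussian vector in a subspace $E$. A state $(o,I,E,\sigma)$ consists of an interval $I$ of coordinates, a vector $o$ supported after $I$, a subspace $E\subset\mathbb R^I$, and a noise level $\sigma$. We start at $(0,\{1,\dots,n\},\mathbb R^n,\sigma_0)$ and run $q$ rounds, unless the process aborts. Each round multiplies $\sigma$ by $1-\eta$, so always $\sigma_0/2\le\sigma\le\sigma_0$. All choices below are made greedily in the order of the indices, which makes them measurable.

In a round, choose $p_0$ with $f_{p_0}(o)=F(o)$, and write

$$f_p(o+z)-f_{p_0}(o+z)=w_p\cdot z-\beta_p,\qquad \|w_p\|\le2,\quad\beta_p\ge0 .$$

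Define $u_{p,t}=w_p/(M_t+\beta_p)$ and $N_t(z)=\max_pu_{p,t}\cdot z\ge0$. The definitions give three properties.

- (a) If $N_t(z)\le1$, then $f_{p_0}(o+z)\ge F(o+z)-M_t$.
- (b) If $N_t(z)\ge1$, then every $p$ attaining $F(o+z)$ has $u_{p,t}\cdot z\ge1$.
- (c) $u_{p,t+1}$ equals $u_{p,t}$ times a factor in $[1,1/(1-\delta)]$.

Split $I$ into equal consecutive blocks $I_1,\dots,I_T$. We construct subspaces $E=E_1\supset E_2\supset\cdots$ and write $\omega_t=\mathbb E N_t(\sigma g_{E_t})$. For large $k$, $\omega_1\le2\sqrt n/M_1\le1$.

Suppose that $\omega_t\le1+\delta$. Among the projections of the vectors $u_{p,t}$ on $E_t$, choose a maximal subset with mutual distances at least $\kappa$. It has fewer than $h$ elements, since otherwise Sudakov's inequality gives $\omega_t\ge c_0A/2>2$. Let $\bar E_t$ be its orthogonal complement in $E_t$. Then

$$\text{every }u_{p,t}\text{ has a projection of norm at most }\kappa\text{ on }\bar E_t.\tag{3}$$

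If $t=T$, *abort*. Otherwise let $E_{t+1}$ consist of the vectors of $\bar E_t$ that vanish on $I_t$. If $\omega_{t+1}\le1+\delta$, continue with $t+1$. If not, end the round with a *step*: draw $X=\sigma g_{E_{t+1}}$, choose $u^*$ among the $u_{p,t+1}$ with $u^*\cdot X=N_{t+1}(X)$, and pass to the state

$$\big(o+X,\ \ I_t,\ \ \bar E_t\cap\mathbb R^{I_t}\cap(u^*)^\perp,\ \ (1-\eta)\sigma\big).$$

Restricting to a subset of the coordinates does not increase codimension. Hence each round adds at most $Th+1$ to the codimension of $E$ in $\mathbb R^I$. Let $Z$ be the final value of $o$.

*The steps are dominated by a Gaussian.* Write $X\preceq X'$ if $\mathbb E\psi(X)\le\mathbb E\psi(X')$ for every convex $\psi$. By Jensen's inequality, $\sigma'g_{E'}\preceq\sigma g_E$ whenever $E'\subset E$ and $0\le\sigma'\le\sigma$. We claim that, given a state, the sum of all subsequent steps is $\preceq\sigma g_E$.

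This is clear if no step follows. Otherwise let $X$ be the next step, $Y$ the sum of the later ones, and $H=\bar E_t\cap\mathbb R^{I_t}$. By backward induction, given $X$, both $Y$ and $Y/(1-\eta)$ are $\preceq\sigma g_H$. Since $H$ and $E_{t+1}$ are orthogonal subspaces of $\bar E_t$, we obtain both the claim and

$$X+Y/(1-\eta)\preceq\sigma g_{\bar E_t}.\tag{4}$$

In particular $Z\preceq\sigma_0g$.

*Aborting is unlikely.* Let $D_{p,i}$ be the set of $z\in\mathbb R^n$ that are decided at $i$ with the label opposite to that of $f_p$, and that satisfy $f_p(z)\ge F(z)-M_T$. This set is closed and convex. By the assumed score margin it misses the ball of radius $1/2$. So there is a fixed unit vector $\xi_{p,i}$ with $\xi_{p,i}\cdot z\ge1/2$ on $D_{p,i}$.

At an abort, the codimension of $\bar E_T$ in $\mathbb R^{I_T}$ is at most $q(Th+1)\le|I_T|/16$. This codimension equals $\sum_{i\in I_T}\mathrm{dist}(e_i,\bar E_T)^2$, so some $i\in I_T$ has $\mathrm{dist}(e_i,\bar E_T)\le1/4$. The projection $v$ of $8\theta e_i$ on $\bar E_T$ then satisfies $\|v\|\le8\theta$ and $\|v-8\theta e_i\|\le2\theta$. Thus $Z+v$ and $Z-v$ are decided at $i$ with opposite labels.

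By (3), $N_T(\pm v)\le1$. By (a), one of the two points therefore lies in $D_{p_0,i}$, and so $\xi_{p_0,i}\cdot Z\ge1/4$. Now apply $Z\preceq\sigma_0g$ to exponential moments and take a union bound over $p$ and $i$:

$$\Pr[\text{abort}]\le Kn\,e^{-1/(32\sigma_0^2)}\le k^{\,a+1-1/(8192A^2\theta^2)}\le1/k .\tag{5}$$

The last inequality uses $1\le a\le c/\theta^2$ with $c$ small.

*The final winner is correlated with every step.* Let $P$ attain $F(Z)$. Condition on the state at the start of a round that makes a step $X$. Let $Y$ be the sum of the later steps, and abbreviate $u_p=u_{p,t+1}$ and $N=N_{t+1}$. By (3) and (c), $N$ is $2\kappa$-Lipschitz on $\bar E_t$. Moreover,

$$\mathbb E N(X)>1+\delta,\qquad \mathbb E N(\sigma g_{\bar E_t})\le\frac{\omega_t}{1-\delta}\le1+3\delta .$$

Apply concentration to $N(X)$, and apply (4) to the convex functions $e^{sN}$, $s>0$. Except with probability $2h^{-\delta^2/(8A^2)}$, we get

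$$N(X)\ge1\qquad\text{and}\qquad N\big(X+Y/(1-\eta)\big)\le1+4\delta .$$

Assume these two inequalities. Since $Y\perp u^*$, we have $N(X+Y)\ge N(X)\ge1$. By (b),

$$1\le u_P\cdot(X+Y)=\eta\,u_P\cdot X+(1-\eta)\,u_P\cdot\Big(X+\frac Y{1-\eta}\Big)\le\eta\,u_P\cdot X+(1-\eta)(1+4\delta).$$

As $4\delta=\eta/2$, this gives $u_P\cdot X\ge1/2$. Together with (5), with probability at least $1-1/k-2qh^{-\delta^2/(8A^2)}$ the process makes $q$ steps and one index $p$ satisfies $u_p\cdot X\ge1/2$ in all of them. This probability tends to 1 as $k$ grows.

*There are too few scores for this.* Fix $p$. Given the past, $u_p\cdot X$ is a centered Gaussian of variance at most $4\kappa^2\sigma_0^2=4A^2/\log h$. It reaches $1/2$ with probability at most $h^{-1/(32A^2)}$. So the event above has probability at most $Kh^{-q/(32A^2)}\le1/k$, a contradiction.

We conclude that the score margin is at most $M_T\le ke^{-\delta T}$. By lemma 1, the hypothesis margin is at most $2\sqrt k\,e^{-\delta T/2}$, which is at most $\exp(-k^{1/(3q)})$ for large $k$. Since $q\le257A^2a$, the theorem follows. □

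**Proof of theorem 1:** Theorems 2 and 4 give (2), and theorem 5 gives the upper bound in (1). For the lower bound, apply theorem 3 with $q=\lfloor(a+2)/3\rfloor$. Then $3q-2\le a\le4q$, and $Cqk^{4/a}\log(k/\theta)\le k^{5/a}$ once $k$ is large in terms of $\theta$. □
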